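\documentclass{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\def\vg{{\bm{g}}}
\def\vh{{\bm{h}}}
\def\vu{{\bm{u}}}
\def\vv{{\bm{v}}}
\def\vxi{{\bm{\xi}}}
\def\veta{{\bm{\eta}}}
\def\mI{{\bm{I}}}
\def\mW{{\bm{W}}}
\def\mX{{\bm{X}}}
\def\mY{{\bm{Y}}}
\def\mZ{{\bm{Z}}}
\def\mPhi{{\bm{\Phi}}}
\def\gO{{\mathcal{O}}}
\def\sR{{\mathbb{R}}}
\newcommand{\norm}[1]{\left\|#1\right\|}

\newtheorem{thm}{Theorem}[section]
\newtheorem{assume}[thm]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[thm]{Remark}

\begin{document}
\title{A Short Proof of Global Convergence for Deep Linear Networks \\ with a One-neuron Layer}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\citet{chen2022} determined the limit of gradient flow from every balanced initialization of a deep linear network that has a one-neuron layer and is trained with quadratic loss on whitened data.
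We prove their theorem in about one page by solving the flow.
At any depth, the trajectory is obtained from the solution of a linear system with constant coefficients by a scalar normalization and a change of time, so its limit can be read off from the leading exponential.
The proof starts from the equations for the weights and uses only linear algebra, calculus, and existence and uniqueness for ordinary differential equations.
The same formula handles repeated singular values and gives polynomial and linear convergence rates, to saddle points as well as to the global minimizer.
\end{abstract}

\section{Introduction}
Deep linear networks are among the few non-convex models whose training can be followed from beginning to end \cite{saxe2014,arora2018}.
Even for them, it is rarely known which critical point is reached from a given initialization.
A complete answer is available when the data are whitened, the initialization is balanced, and some layer has a single neuron.

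\textbf{Non-local analysis with a one-neuron layer.}
\citet{eftekhari2020} proved convergence to a global minimizer from almost every point of an explicit region.
\citet[Theorem 3.8]{chen2022} then found the limit of every trajectory.\footnote{Numbered statements of \cite{chen2022} refer to the arXiv version of January 2022.}
Their proof combines five sign and monotonicity properties (Proposition 2.2), a rank-stable set (Lemma 3.1), a sequence of times along which the singular vectors become stationary (Lemma 3.4), and an identification of the limit along that sequence (Lemma 3.5).
It also imports the end-to-end equation of \citet{arora2018}, the analytic singular value decomposition used by \citet{arora2019}, and the convergence theorem of \citet{bah2022}, which rests on the {\L}ojasiewicz inequality.
We know of no other proof that covers all depths and output dimensions.

\textbf{Exact solutions.}
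Two special cases are closest to our argument.
For two balanced layers, \citet{fukumizu1998} solved the flow by matrix exponentials; see \citet[Proposition 1]{martin2026} for a recent statement.
For scalar output and any depth, \citet[Appendix I.12.3]{elkabetz2021} reparametrized time in the end-to-end equation and integrated the resulting system.
Our change of time is theirs, and at depth two our formula is the rank-one case of Fukumizu's.

In this work, we observe that these two ideas together solve the flow at \textbf{every depth} and in \textbf{every dimension}, and that the solution can be checked directly on the weights. None of the lemmas or imported results listed above is then needed.

\subsection{Our Contributions}
\begin{itemize}
\item \textbf{Convergent result.}
We give a short, self-contained proof of the full classification in \cite{chen2022} (Theorem \ref{thm:main}).
We write down a curve, compute its limit, and verify that gradient flow runs along it.
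The argument does not need distinct singular values (Remark \ref{rem:general}).

\item \textbf{Convergence rate.}
The three stages of training described in \cite{chen2022} follow from the same formula (Theorem \ref{thm:stages}).
So do a polynomial bound valid from time zero and a linear rate, both for every nonzero limit (Theorems \ref{thm:poly} and \ref{thm:linear}).
These results play no part in the proof of Theorem \ref{thm:main}.
\end{itemize}

\subsection{Additional Related Work}
\textbf{Principal component flows.}
Selecting an eigenvector by normalizing the solution of a linear system is the continuous form of the power method.
It is classical for Oja's flow \cite{oja1982}, whose limits \citet{yan1994} determined from a representation of its solutions.
Explicit dynamics for rank-one matrix estimation appear in \cite{bodin2021,zhuang2026}.

\textbf{Other solvable cases and changes of time.}
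\citet{saxe2014} treated deep networks whose initial singular vectors are aligned with the target, and \citet{tarmoun2021} extended the two-layer solution to isotropic imbalance.
Changes of time are also used to study implicit bias \cite{azulay2021} and scaling laws \cite{watanabe2026} in networks with scalar output.

\subsection{Organization}
Section \ref{sec:pre} fixes the setting.
Section \ref{sec:convergent} contains the main theorem, its proof and some consequences.
Section \ref{sec:rates} states the rates, which are proved in Appendix \ref{app}, and Section \ref{sec:con} concludes.

\section{Preliminaries}\label{sec:pre}
Let $N\ge2$. The network has weights $\mW_j\in\sR^{d_j\times d_{j-1}}$, $j=1,\dots,N$, and product $\mW=\mW_N\cdots\mW_1$.
It is trained by gradient flow on $\frac12\norm{\mW\mX-\mY}_F^2$.
The factor $\frac12$ only sets the unit of time, and it matches the equations of motion in \cite{chen2022}.

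\paragraph{Notation.}
We write $[n]=\{1,\dots,n\}$, and $f\sim g$ when $f/g\to1$.
A dot denotes a derivative in the training time $t$, and a prime denotes a derivative in an auxiliary time $\tau$.
Constants in $\gO(\cdot)$ may depend on the target, the depth and the initialization.

The hypotheses are those of \cite[Assumption 2.1]{chen2022}.
\begin{assume}\label{ass}
The following conditions hold.
\begin{itemize}
\item Target: $\mZ:=\mY\mX^\top$ has the singular value decomposition $\sum_{i=1}^d s_i\vu_i\vv_i^\top$ with $s_1>\dots>s_d>0$.
\item Data: $\mX\mX^\top=\mI$.
\item Network: $d_j=1$ for some $j\in\{0,\dots,N\}$.
\item Initialization: $\mW_j(0)\mW_j(0)^\top=\mW_{j+1}(0)^\top\mW_{j+1}(0)$ for all $j\in[N-1]$.
\end{itemize}
\end{assume}

Since the data are whitened, gradient flow reads
\begin{equation}\label{eq:flow}
\dot{\mW}_j=(\mW_N\cdots\mW_{j+1})^\top(\mZ-\mW)(\mW_{j-1}\cdots\mW_1)^\top,\qquad j\in[N],
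\end{equation}
where an empty product is the identity. The right-hand side is polynomial, so solutions are unique.

The product has rank at most one. When it is nonzero, we write $\mW(t)=s(t)\vu(t)\vv(t)^\top$ with $s(t)>0$ and unit vectors $\vu(t),\vv(t)$, whose common sign is immaterial. For $i\in[d]$, put
\[
a_i(t)=\vu_i^\top\vu(t),\qquad b_i(t)=\vv_i^\top\vv(t),\qquad
\alpha_i=\frac{a_i(0)+b_i(0)}2,\qquad \beta_i=\frac{a_i(0)-b_i(0)}2.
\]

We use the standard form of a balanced rank-one initialization: if $\mW(0)\ne\bm0$, there are unit vectors $\vh_0,\dots,\vh_N$ such that
\begin{equation}\label{eq:init}
\mW_j(0)=s(0)^{1/N}\vh_j\vh_{j-1}^\top\quad(j\in[N]),\qquad \vh_0=\vv(0),\qquad \vh_N=\vu(0).
\end{equation}
Indeed, balanced layers have the same nonzero singular values, and one layer has rank one. So $\mW_j(0)=\sigma_0\vh_j\vg_j^\top$ with unit vectors $\vh_j,\vg_j$ and a common $\sigma_0>0$.
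Balancedness gives $\vg_{j+1}=\pm\vh_j$, and the row space of $\mW(0)$ gives $\vg_1=\pm\vh_0$, where $\vh_0:=\vv(0)$.
Choose the signs of the pairs $(\vh_j,\vg_j)$ in turn so that $\vg_j=\vh_{j-1}$. Multiplying the layers then gives $\sigma_0^N=s(0)$ and $\vh_N=\vu(0)$.

\section{Convergent Behavior of Trajectories}\label{sec:convergent}
\subsection{Convergence Analysis for All Initialization}

\begin{thm}[Theorem 3.8 in \citet{chen2022}]\label{thm:main}
Let Assumption \ref{ass} hold and let $s(0)>0$.
\begin{itemize}
\item[(I)] If $a_i(0)+b_i(0)\neq0$ for some $i\in[d]$, and $m$ is the least such index, then $\mW(t)\to s_m\vu_m\vv_m^\top$.
\item[(II)] If $a_i(0)+b_i(0)=0$ for all $i\in[d]$, then $\mW(t)\to\bm0$.
\end{itemize}
\end{thm}

\begin{proof}
We define a curve $\mPhi$, find its limit, and show that $\mW$ traverses it.
\begin{itemize}
\item \textbf{Step 1: the curve.}
The linear system $\vxi'=\mZ\veta$, $\veta'=\mZ^\top\vxi$ with $\vxi(0)=\vu(0)$, $\veta(0)=\vv(0)$ has the solution
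\begin{equation}\label{eq:linear}
\vxi(\tau)=\vxi_\perp+\sum_{i=1}^d\left(\alpha_ie^{s_i\tau}+\beta_ie^{-s_i\tau}\right)\vu_i,\qquad
\veta(\tau)=\veta_\perp+\sum_{i=1}^d\left(\alpha_ie^{s_i\tau}-\beta_ie^{-s_i\tau}\right)\vv_i,
\end{equation}
where $\vxi_\perp\in\ker\mZ^\top$ and $\veta_\perp\in\ker\mZ$ are constant.
Both $\norm{\vxi}^2$ and $\norm{\veta}^2$ start at $1$ and have derivative $2\vxi^\top\mZ\veta$, so $\norm{\vxi}=\norm{\veta}=:\rho$. Averaging the two squared norms gives
\begin{equation}\label{eq:rho}
\rho(\tau)^2=\frac{\norm{\vxi_\perp}^2+\norm{\veta_\perp}^2}2+\sum_{i=1}^d\left(\alpha_i^2e^{2s_i\tau}+\beta_i^2e^{-2s_i\tau}\right).
\end{equation}
The coefficients here sum to $\rho(0)^2=1$, so $\rho>0$. For $\tau\ge0$, define
\begin{equation}\label{eq:curve}
D(\tau)=\frac1{s(0)}+N\int_0^\tau\rho(r)^N\,dr,\qquad S=\frac{\rho^N}{D},\qquad \mPhi=S\,\frac{\vxi\veta^\top}{\rho^2}.
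\end{equation}

\item \textbf{Step 2: its limit as $\tau\to\infty$.}
In case (I), Eq.~\eqref{eq:linear} gives $e^{-s_m\tau}(\vxi,\veta)\to\alpha_m(\vu_m,\vv_m)$ with $\alpha_m\ne0$.
Hence $\vxi\veta^\top/\rho^2\to\vu_m\vv_m^\top$ and $\rho^N\sim|\alpha_m|^Ne^{Ns_m\tau}$.
Integrating, $D\sim|\alpha_m|^Ne^{Ns_m\tau}/s_m$. Thus $S\to s_m$ and $\mPhi\to s_m\vu_m\vv_m^\top$.

In case (II), $\rho$ is non-increasing by Eq.~\eqref{eq:rho}. Hence $D\ge N\tau\rho^N$ and $\norm{\mPhi}_F=S\le1/(N\tau)\to0$.

\item \textbf{Step 3: the flow traverses the curve.}
Define $\tau(t)$ by $\dot\tau=S(\tau)^{1-2/N}$ and $\tau(0)=0$.
The speed is smooth, and it is bounded by Step 2, so $\tau(t)$ exists for all $t\ge0$.
The speed also has a positive minimum on each bounded range of $\tau$, so $\tau(t)\to\infty$.
It remains to prove that
\begin{equation}\label{eq:solution}
\mW(t)=\mPhi(\tau(t)).
\end{equation}
Put $\sigma=S^{1/N}$, $\vu=\vxi/\rho$ and $\vv=\veta/\rho$, all evaluated at $\tau(t)$.
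Consider the weights $\sigma\vh_j\vh_{j-1}^\top$, where $\vh_1,\dots,\vh_{N-1}$ are the fixed vectors of Eq.~\eqref{eq:init}, while $\vh_0=\vv$ and $\vh_N=\vu$ now move.
These weights have the right initial values, and their product is $S\vu\vv^\top=\mPhi$.
The layers above layer $j<N$ multiply to $\sigma^{N-j}\vu\vh_j^\top$, and those below layer $j>1$ multiply to $\sigma^{j-1}\vh_{j-1}\vv^\top$.
So Eq.~\eqref{eq:flow} for $j=N$, for $j=1$ and for $1<j<N$ reduces respectively to
\begin{equation}\label{eq:three}
\frac{d(\sigma\vu)}{dt}=\sigma^{N-1}(\mZ\vv-S\vu),\quad
\frac{d(\sigma\vv)}{dt}=\sigma^{N-1}(\mZ^\top\vu-S\vv),\quad
\dot\sigma=\sigma^{N-1}(\vu^\top\mZ\vv-S).
\end{equation}
Since $\sigma/\rho=D^{-1/N}$ and $D'=NSD$, we have
\[
(\sigma\vu)'=\big(D^{-1/N}\vxi\big)'=D^{-1/N}(\mZ\veta-S\vxi)=\sigma(\mZ\vv-S\vu).
\]
Multiplying by $\dot\tau=\sigma^{N-2}$ gives the first equation, and the second is symmetric.
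The third is the inner product of the first with the unit vector $\vu$.
Thus these weights solve Eq.~\eqref{eq:flow}, and uniqueness gives Eq.~\eqref{eq:solution}.\qedhere
\end{itemize}
\end{proof}

\begin{remark}
The curve is found by reading Step 3 backwards.
In the first two equations of \eqref{eq:three}, the pair $(\sigma\vu,\sigma\vv)$ obeys a linear system except for two scalars, the speed $\sigma^{N-2}$ and the damping $S$.
The change of time removes the first, and the integrating factor $D^{1/N}$ removes the second.
\end{remark}

\begin{remark}\label{rem:general}
The one-neuron layer is used only in Eq.~\eqref{eq:init}, so the proof applies at any width to a balanced initialization of rank one.
Distinctness of the $s_i$ is used only to name the leading term in Step 2.
If $s_1\ge\dots\ge s_d>0$, let $J=\{i:s_i=s_m\}$. The same computation shows that the limit in case (I) is
\[
\frac{s_m}{\sum_{i\in J}\alpha_i^2}\Big(\sum_{i\in J}\alpha_i\vu_i\Big)\Big(\sum_{i\in J}\alpha_i\vv_i\Big)^\top,
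\]
and case (II) is unchanged.
\end{remark}

\subsection{Some Consequences and Examples}
By Theorem \ref{thm:main}, the product converges to the global minimizer $s_1\vu_1\vv_1^\top$ exactly when $\alpha_1\ne0$.
The other convergence statements in \cite[Section 3]{chen2022} follow from the identity $a_i(0)b_i(0)=\alpha_i^2-\beta_i^2$.

\paragraph{Example 1.}
If $a_1(0)b_1(0)>0$, then $\alpha_1\neq0$ and the limit is the global minimizer. This is \cite[Theorem 3.6]{chen2022}.

\paragraph{Example 2.}
If $\vu(0)^\top\mZ\vv(0)=\sum_is_i(\alpha_i^2-\beta_i^2)>0$, then some $\alpha_i$ is nonzero and the limit has rank one.
Moreover, $\alpha_1\ne0$ for almost every such pair of unit vectors. This is immediate when $d=1$. When $d\ge2$ and $\vv(0)$ is fixed, the condition $\alpha_1=0$ confines $\vu(0)$ to a hyperplane section of its sphere.
These are \cite[Lemma 3.1 and Theorem 3.3]{chen2022}.

\section{Convergence Rates}\label{sec:rates}
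We keep the hypotheses of Theorem \ref{thm:main}.
\citet{chen2022} divide a trajectory that tends to the global minimizer into three stages, some of which may be empty.
In Stage 1, $a_1b_1$ is negative. In Stage 2, it is non-negative and $s$ decreases. In Stage 3, it is non-negative and $s$ is non-decreasing.
The stages occur in this order.

\begin{thm}\label{thm:stages}
If $\alpha_1\ne0$, then $a_1(t)b_1(t)$ is non-decreasing, and it is non-negative exactly when $e^{2s_1\tau(t)}\ge|\beta_1/\alpha_1|$.
Moreover, if $\dot s(T)\ge0$, then $\dot s(t)\ge0$ for all $t\ge T$.
\end{thm}

\subsection{Polynomial Rates}
In case (I), put $\delta=s_m-s_{m+1}$, where $s_{d+1}=0$. Let $s_0=\max\{s_1,s(0)\}$, $\kappa=s_1+s_0$, and
\[
G(t)=\left(1+(N-2)\kappa\,s(0)^{1-\frac2N}\,t\right)^{\frac1{N-2}}\ \text{ if }N\ge3,\qquad G(t)=e^{\kappa t}\ \text{ if }N=2.
\]

\begin{thm}\label{thm:poly}
In case (I), for all $t\ge0$,
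\[
s(0)G(t)^{-N}\le s(t)\le s_0,\qquad e^{\kappa\tau(t)}\ge G(t),\qquad 1-a_m(t)b_m(t)\le\frac{2}{\alpha_m^2}\,G(t)^{-2\delta/\kappa}.
\]
In case (II), $s(t)\le\big[s(0)^{\frac2N-2}+(2N-2)t\big]^{-\frac N{2N-2}}$.
\end{thm}

\begin{remark}
For $m=1$, this gives the rates of \cite[Theorems 4.4 and 4.7]{chen2022}, without the condition $a_1(0)b_1(0)>0$ of the latter.
By Theorem \ref{thm:stages}, Stage 1 is over once $G(t)\ge|\beta_1/\alpha_1|^{\kappa/(2s_1)}$.
Our constants for Stage 1 differ from those of \cite[Theorem 4.5]{chen2022}, which we do not reproduce. The derivation there omits the factor $s_1$ from the identity $\frac{d}{dt}(b_1/a_1)=s_1s^{1-2/N}(1-b_1^2/a_1^2)$.
\end{remark}

\subsection{Linear Rates}
\begin{thm}\label{thm:linear}
In case (I), let $\mu=s_m^{1-2/N}$. Then $\tau(t)=\mu t+\gO(1)$, and
\[
1-a_m(t)b_m(t)=\gO\big(e^{-2\delta\mu t}\big),\quad
|s(t)-s_m|=\gO\big(e^{-2\delta\mu t}\big),\quad
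\max\{s(t)-s_m,0\}=\gO\big(e^{-Ns_m\mu t}\big),
\]
except that the middle bound carries an extra factor $1+t$ when $N=2$ and $m=d$.
\end{thm}

\begin{remark}
For $m=1$ and $N\ge3$, this contains \cite[Theorems 4.8 and 4.9]{chen2022}.
In the former, $s$ decreases for all time, so $s\ge s_1$ and the last bound controls $|s-s_1|$.
In the latter, $s(0)\le s_1$, and the exponents are at most $2\delta s(0)^{1-2/N}\le2\delta\mu$.
\end{remark}

\section{Conclusion}\label{sec:con}
From a balanced rank-one initialization, gradient flow on a deep linear network with whitened data is a continuous power method for the singular vectors of the target.
Depth affects the norm of the product and the speed of travel, but not the path of its singular vectors.
The classification of limits and the rates both follow from this description.
The argument relies on the nonlinear terms being scalars, so it does not extend as it stands to initializations of higher rank.

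\appendix
\section{Missing Proofs for Section \ref{sec:rates}}\label{app}
By Eq.~\eqref{eq:solution}, we have $s(t)=S(\tau(t))$, and Eq.~\eqref{eq:linear} gives
\begin{equation}\label{eq:ab}
a_ib_i=\frac{\alpha_i^2e^{2s_i\tau}}{\rho^2}-\frac{\beta_i^2e^{-2s_i\tau}}{\rho^2}.
\end{equation}
Put $q=\rho'/\rho=\vu^\top\mZ\vv$.
Differentiating Eq.~\eqref{eq:rho} shows that $-s_1\le q\le s_m$ in case (I), and that $q\le0$ in case (II).

\subsection{Proof of Theorem \ref{thm:stages}}
\begin{proof}
Take $i=1$ in Eq.~\eqref{eq:ab}. Since $|\rho'/\rho|\le s_1$, the first fraction is non-decreasing and the second is non-increasing. Comparing their numerators gives the sign of $a_1b_1$.

By Eq.~\eqref{eq:three}, $\dot s$ has the sign of $D(q-S)=qD-\rho^N$, whose derivative in $\tau$ is $q'D$.
The sum of exponentials in Eq.~\eqref{eq:rho} is log-convex, so $q'\ge0$. Hence $qD-\rho^N$ is non-decreasing.
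\end{proof}

\subsection{Proof of Theorem \ref{thm:poly}}
\begin{proof}
In case (I), $(\rho^N)'=qD'\le s_mD'$. Integrating and dividing by $D$, we get
\begin{equation}\label{eq:upper}
S\le s_m+(s(0)-s_m)\frac{D(0)}{D}\le s_0.
\end{equation}
Then Eq.~\eqref{eq:three} gives $\dot\sigma\ge-\kappa\sigma^{N-1}$, which integrates to $\sigma\ge\sigma(0)/G$. This is the lower bound on $s=\sigma^N$.
It also gives $\kappa\dot\tau=\kappa\sigma^{N-2}\ge\kappa(\sigma(0)/G)^{N-2}=\dot G/G$, so $e^{\kappa\tau}\ge G$.

Let $R=\rho^2-\alpha_m^2e^{2s_m\tau}$. By Eq.~\eqref{eq:rho}, $\beta_m^2e^{-2s_m\tau}\le R\le e^{2s_{m+1}\tau}$. Therefore Eq.~\eqref{eq:ab} yields
\begin{equation}\label{eq:align}
1-a_mb_m\le\frac{2R}{\rho^2}\le\frac2{\alpha_m^2}\,e^{-2\delta\tau}\le\frac2{\alpha_m^2}\,G^{-2\delta/\kappa}.
\end{equation}

In case (II), Eq.~\eqref{eq:three} and $q\le0$ give $\frac{d}{dt}\sigma^{2-2N}=(2N-2)(1-q/S)\ge2N-2$. Integration gives the claim.
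\end{proof}

\subsection{Proof of Theorem \ref{thm:linear}}
\begin{proof}
The bound on $R$ above gives $\rho^N=|\alpha_m|^Ne^{Ns_m\tau}\big(1+\gO(e^{-2\delta\tau})\big)$.
We have $2\delta\le Ns_m$, with equality only when $N=2$ and $m=d$.
If the inequality is strict, integration gives
\[
D=\frac{|\alpha_m|^N}{s_m}\,e^{Ns_m\tau}\big(1+\gO(e^{-2\delta\tau})\big),\qquad\text{hence}\qquad S=s_m+\gO(e^{-2\delta\tau}).
\]
If equality holds, both error terms gain a factor $1+\tau$.
In either case $S^{2/N-1}-1/\mu$ is integrable on $[0,\infty)$, so
\[
t=\int_0^{\tau(t)}S(r)^{\frac2N-1}\,dr=\frac{\tau(t)}\mu+\gO(1).
\]
The three bounds follow by substituting $\tau=\mu t+\gO(1)$ into Eq.~\eqref{eq:align}, the estimate for $S$, and Eq.~\eqref{eq:upper}, respectively.
\end{proof}

\end{document}
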